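# SHARP HÖLDER EXPONENTS IN CONTINUOUS PROGRAMMING WITH SEVERAL NORMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Strongly convex continuous programs with smooth data are considered, having norm terms in the objective and in pure state constraints. The minimizer of the Lagrangian, together with its derivative, is estimated uniformly when a bounded multiplier is perturbed. If each norm is polyhedral or has an $\alpha_j$-Hölder gradient, and a constant rank condition holds, then the dependence is Hölder with exponent $\frac23+\frac13\prod\alpha_j/(\alpha_j+3)$, the product being taken over the least favourable chain of non-polyhedral terms. Euclidean norms thus give the exponents $3/4,\ 11/16,\ 43/64,\dots$. For a model problem with generic quadratic part, the exponent is shown to be exact for Euclidean norms with any constant matrices of rank at least two, and for $l^q$ norms with independent constant rows. For one differentiable norm, the estimate in this model is equivalent to the Hölder condition on the gradient.

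2020 *Mathematics subject classification*: 49 K 40, 90 C 31, 90 C 48.

## 1. Introduction

The duality theory of Mond and Hanson [11] for variational problems was extended by Chandra, Craven and Husain, first to an objective containing the square root of a quadratic form [4], and then to arbitrary norms in the objective and the constraints [5]. Converse duality in [5] rests on a solvability hypothesis (H). When the optimal multiplier is changed by $d$, the minimizer of the Lagrangian is assumed to change by an amount $\theta(d)$ which, with its derivative, tends uniformly to zero with $d$. The size of $\theta(d)$, and the way it depends on the norms, do not seem to have been examined.

The nearest quantitative results concern optimal control with state constraints. Dontchev and Hager [6, 7] proved Lipschitz estimates in $L^2$ and deduced, by interpolation, uniform estimates with exponent $2/3$. Exponent $1$ was obtained under further assumptions in [6] and, for the Euler scheme, by Bonnans and Festa [2]. Uniform Lipschitz estimates are also known for other problems with polyhedral constraints; see Dupuis and Ishii [8] and Lebair and Shen [9]. The interpolation argument applies to $\theta$, and gives $2/3$ whatever the norms may be.

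It is shown here that the true exponent depends on the smoothness of the norms and on how many of them can act in succession. Under the assumptions of Section 2, each smooth term in a chain contributes a factor to the excess of the exponent over $2/3$, while polyhedral terms cost nothing (Theorem 1). No assumption is made about the times at which the norm terms are nondifferentiable. The product formula is exact, in a generic model problem, for the Euclidean and $l^q$ cases of Theorem 2. The reason is that one norm term can concentrate a disturbance into a short time interval, within which the next term can concentrate it again. For a single differentiable norm, the exponent in turn determines the smoothness of the norm (Theorem 3).

The upper estimate is proved by induction on the set of norm terms, on successively shorter intervals. It uses two known ideas. One is the convexity of the distance between solutions of a second order monotone inclusion (see Barbu [1]). The other is Lindenstrauss's duality between smoothness and convexity [10]. The outcome resembles Sturm's error bounds for matrix inequalities [12], whose exponent depends on the length of a chain of faces, although those bounds are not used.

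## 2. Notation and formulation of the problem

Let $I=[a,b]$, and let $|\cdot|$ be the Euclidean norm. Let $X$ be the space of Lipschitz functions $x\colon I\to\mathbf R^n$, with $\|x\|=\|x\|_\infty+\|\dot x\|_\infty$. This is the norm used in [5] for piecewise smooth functions. For $j=0,\dots,m$, let $Q_j(t)$ be a matrix with $n$ columns, and let $N_j$ be a norm on its target space. A norm $N$ with dual norm $N^*$ has subdifferential $\partial N(y)=\{z: N^*(z)\le1,\ z^Ty=N(y)\}$. The problem is

$$\text{(P):}\quad\text{Minimize }\int_I[f(t,x,\dot x)+N_0(Q_0x)]\,dt$$

$$\text{subject to}\quad x(a)=x_a,\quad x(b)=x_b,\quad g_j(t,x)+N_j(Q_jx)\le0\quad(j=1,\dots,m).$$

The following is assumed throughout.

(A): The function $f$ is $C^3$, its second derivatives in $(x,\dot x)$ are bounded, and $f-c|\dot x|^2$ is convex in $(x,\dot x)$ for some $c>0$. The $g_j$ and $Q_j$ are $C^2$, and each $g_j$ is convex in $x$.

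A multiplier is a vector $\rho=(\rho_1,\dots,\rho_m)$ of finite nonnegative measures on $I$. With $g_0=0$ and $d\rho_0=dt$, the Lagrangian is

$$L(x,\rho)=\int_If(t,x,\dot x)\,dt+\sum_{j=0}^m\int_I[g_j(t,x)+N_j(Q_jx)]\,d\rho_j.\tag{1}$$

By (A), it has a unique minimizer $u_\rho$ among $H^1$ functions with the given end values. The dual problem (ED) of [5] maximizes $L(u_\rho,\rho)$. Fix a multiplier $\bar\rho$ having a density $\bar\lambda$ with $0\le\bar\lambda_j\le\Lambda$. The function in hypothesis (H) is

$$\theta(d)=u_{\bar\rho+d}-u_{\bar\rho}\qquad(\bar\rho+d\ge0),\tag{2}$$

and $\|d\|$ is the total variation norm. The constraints are taken independent of $\dot x$ because (H) can otherwise fail in this norm, even without norm terms. For $f=\frac12\dot x^2$ and $g_1=\dot x-1$, the derivative of $\theta(d)$ is $-d$ plus a constant.

Call a norm *$\alpha$-smooth*, where $0<\alpha\le1$, if it is differentiable except at $0$ and its gradient is $\alpha$-Hölder on the unit sphere. When each $N_j$ is $\alpha_j$-smooth or polyhedral, define a finite family of *blocks* $R_i(t)$, with exponents $p_i$, as follows.

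* An $\alpha_j$-smooth term gives one block $R_i=Q_j$, with $p_i=1+1/\alpha_j$.
* A polyhedral term gives the one-row blocks $R_i=(e-e')^TQ_j$, with $p_i=1$, where $(e,e')$ runs over ordered pairs of vertices of the dual unit ball.

Put $\beta_i=1/(3p_i-2)$. This equals $\alpha_j/(\alpha_j+3)$ in the first case and $1$ in the second. Let $V_i(t)\subset\mathbf R^n$ be the row space of $R_i(t)$, and let $V_T=\sum_{i\in T}V_i$ for a set $T$ of blocks. The next condition is automatic for constant matrices.

(CR): For every $T$, the dimension of $V_T(t)$ does not depend on $t$.

A *chain* is a sequence of blocks $i_1,\dots,i_h$ such that $V_{i_s}\not\subset\sum_{l>s}V_{i_l}$ for $s=1,\dots,h$. Under (CR) this does not depend on $t$. Let $B(T)$ be the least value of $\beta_{i_1}\cdots\beta_{i_h}$ over chains in $T$, the empty chain giving $1$. Write $B$ for its value on the set of all blocks, and put

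$$\kappa=\frac23+\frac B3.\tag{3}$$

A subsequence of a chain is a chain, so polyhedral terms do not affect $\kappa$.

Below, $C$ and $c$ are positive constants, which may change from line to line and depend only on the data and on $\Lambda$.

## 3. Conditions sufficient for Hölder continuity

**THEOREM 1** (Stability). *Assume* (A), *and let $\|d\|<1$ and $\bar\rho+d\ge0$. Then $\theta(d)\in X$, and $\|\theta(d)\|\le C\|d\|^{2/3}$ for arbitrary norms. If each $N_j$ is $\alpha_j$-smooth or polyhedral, and* (CR) *holds, then*

$$\|\theta(d)\|\le C\|d\|^{\kappa}.\tag{4}$$

**PROOF.** Until the last step, suppose that $d\neq0$ has a density, also written $d$. Put $\varepsilon=\|d\|$, $\lambda=\bar\lambda+d$, $\lambda_0=\bar\lambda_0=1$, $u=u_{\bar\rho+d}$, $\bar u=u_{\bar\rho}$ and $w=u-\bar u$.

(i) *The equation for $w$.* Comparison with an affine function bounds $u$ in $H^1$. The sum and chain rules for convex functions give measurable $z_j(t)\in\partial N_j(Q_j(t)u(t))$ with

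$$\frac d{dt}f_{\dot x}(t,u,\dot u)=f_x(t,u,\dot u)+\sum_{j=0}^m\lambda_j\left[\nabla_xg_j(t,u)+Q_j^Tz_j\right].\tag{5}$$

The right side is bounded in $L^1$, and $f_{\dot x}(t,u,\dot u)$ is bounded in $L^2$. Hence the latter is absolutely continuous and uniformly bounded. By strong convexity the same holds for $\dot u$, and (5) may be solved for $\ddot u$.

All this applies to $\bar u$, with subgradients $\bar z_j$, and $\ddot{\bar u}$ is bounded because $\bar\lambda$ is. So $K(t)=f_{\dot x\dot x}(t,\bar u,\dot{\bar u})^{-1}$ is Lipschitz and uniformly positive definite.

Adding the inequalities $L(u,\bar\rho)-L(\bar u,\bar\rho)\ge c\|\dot w\|_2^2$ and $L(\bar u,\bar\rho+d)-L(u,\bar\rho+d)\ge0$ gives $\|\dot w\|_2^2\le C\varepsilon\|w\|_\infty$. Therefore

$$\|w\|_\infty+\|\dot w\|_2\le C\varepsilon.\tag{6}$$

Subtracting the equations for $\ddot u$ and $\ddot{\bar u}$ gives

$$\ddot w=K\sum_{j=0}^m\bar\lambda_jQ_j^T(z_j-\bar z_j)+\eta,\qquad|\eta|\le C(|d|+|w|+|\dot w|).\tag{7}$$

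In particular $\int_I|\eta|\le C\varepsilon$.

Fix $t_0\in I$. For $0<\delta\le b-a$, the interval $J(\delta)=I\cap[t_0-\delta,t_0+\delta]$ has length between $\delta$ and $2\delta$. By (6) it contains a point where $|\dot w|\le C\varepsilon\delta^{-1/2}$. Then (7) gives $|\dot w(t_0)|\le C(\varepsilon\delta^{-1/2}+\delta+\varepsilon)$. The choice $\delta=(b-a)\varepsilon^{2/3}$ proves the estimate for arbitrary norms. This is the interpolation used in [6].

(ii) *An inequality for each block.* Let $N$ be $\alpha$-smooth, $p=1+1/\alpha$, $|y|=1$, $z=\nabla N(y)$ and $N^*(\bar z)\le1$. For all $\xi$,

$$\bar z^T(y+\xi)\le N(y+\xi)\le z^T(y+\xi)+C|\xi|^{1+\alpha}.$$

Optimizing over $\xi$ gives $(z-\bar z)^Ty\ge c|z-\bar z|^p$. By homogeneity and symmetry,

$$(z-\bar z)^T(y-\bar y)\ge c(|y|+|\bar y|)\,|z-\bar z|^p$$

whenever $z\in\partial N(y)$ and $\bar z\in\partial N(\bar y)$, zero vectors included. For the block of a smooth term, set $\zeta_i=\bar\lambda_j(z_j-\bar z_j)$.

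For a polyhedral term, write $z_j=\sum\mu_ee$ and $\bar z_j=\sum\bar\mu_{e'}e'$ as measurable convex combinations of vertices. For the block $(e,e')$, set $\zeta_i=\bar\lambda_j\mu_e\bar\mu_{e'}$. Where $\zeta_i>0$, we have $e\in\partial N_j(Q_ju)$ and $e'\in\partial N_j(Q_j\bar u)$, so that $R_iw\ge0$. Thus, for both kinds of block,

$$\ddot w=K\sum_iR_i^T\zeta_i+\eta,\qquad|\zeta_i|\le C,\qquad\zeta_i^TR_iw\ge c\,|R_iw|\,|\zeta_i|^{p_i}.\tag{8}$$

(iii) *The inductive assertion.* Let $T$ be a set of blocks, $v\ge\varepsilon$ and $0<\delta\le b-a$. We claim that

$$\int_{J(\delta)}|\dot w|^2\le v^2\delta,\qquad\sum_{i\notin T}\int_{J(\delta)}|\zeta_i|\le v\tag{9}$$

together imply

$$|\dot w(t_0)|^3\le C\left(v^3+v^{2+B(T)}\delta^{1-B(T)}\right).\tag{10}$$

Taking all the blocks, $\delta=b-a$ and $v=C\varepsilon$ then gives (4).

By (9), $|\dot w|\le v$ somewhere in $J(\delta)$. If $V_T=0$, then $\int_{J(\delta)}|\ddot w|\le Cv$, and (10) follows. Suppose now that $V_T\ne0$, and that the claim holds for proper subsets of $T$.

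By (CR), there are $C^2$ matrices $E(t)$ and $F(t)$ whose rows are orthonormal bases of $V_T(t)$ and of its orthogonal complement. (If the complement is zero, $F$ is omitted.) Put

$$y=Ew,\quad\zeta=E\sum_{i\in T}R_i^T\zeta_i,\quad A=(EKE^T)^{-1},\quad\phi=|\eta|+|w|+|\dot w|+\sum_{i\notin T}|\zeta_i|.$$

Then $\int_{J(\delta)}\phi\le Cv$ and $y^T\zeta=\sum_{i\in T}\zeta_i^TR_iw\ge0$. Since $|\ddot w-KE^T\zeta|\le C\phi$ and $FE^T=0$,

$$\left|\frac d{dt}(FK^{-1}\dot w)\right|\le C\phi,\qquad\left|\frac d{dt}(A\dot y)-\zeta\right|\le C\phi.\tag{11}$$

The first inequality gives $|FK^{-1}\dot w|\le Cv$ on $J(\delta)$. The map $\xi\mapsto(E\xi,FK^{-1}\xi)$ has a uniformly bounded inverse, because $FK^{-1}F^T$ is uniformly positive definite. Hence

$$|\dot w|\le C(|\dot y|+v)\quad\text{on }J(\delta).\tag{12}$$

(iv) *The radial speed.* Let $r=(y^TAy)^{1/2}$, and let $s=y^TA\dot y/r$ where $r>0$. There $\dot r=s+O(r)$, and $r\le C\varepsilon\le Cv$. By (11) and the Cauchy inequality,

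$$\dot s\ge\frac{\dot y^TA\dot y-s^2+y^T\zeta}{r}-C\phi\ge-C\phi.\tag{13}$$

Take $t\in J(\delta/2)$ with $r(t)>0$. If $r$ vanishes in $I\cap[t,t+\delta/2]$, then before its first zero there is a point with $\dot r\le0$, and so with $s\le Cv$. Otherwise $[t,t+\delta/2]\subset J(\delta)$, because $r(b)=0$, and (9) gives a point of this interval with $s\le Cv$. In either case (13) shows that $s(t)\le Cv$. The same argument backwards in time gives $s(t)\ge-Cv$.

Thus, on $J(\delta/2)$, the function $r$ has Lipschitz constant $Cv$, and $|y^TA\dot y|\le Cvr$.

Let $r_0=r(t_0)$. If $r_0=0$, then $|\dot y(t_0)|\le Cv$, and (12) gives (10). Otherwise let $\delta^*=\min(\delta/2,\,r_0/v)$, so that $r\le Cr_0$ on $J(\delta^*)$. Integrating the derivative of $y^TA\dot y$, and using (11), gives

$$\int_{J(\delta^*)}\left(|\dot y|^2+y^T\zeta\right)\le Cr_0v.\tag{14}$$

(v) *Removal of blocks.* By (CR), there is $c_0>0$ such that $\max_{i\in U}|R_iw|\ge2c_0r$ whenever $U\subset T$ and $V_U=V_T$. Hence the set

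$$U=\{i\in T:|R_i(t_0)w(t_0)|<2c_0r_0\}$$

has $V_U\ne V_T$. So $T'=\{i\in T:V_i\subset V_U\}$ is a proper subset of $T$ containing $U$.

Let $p$ be the largest $p_i$ with $i\in T\setminus T'$, and let $\beta=1/(3p-2)$. A block attaining this maximum may be placed in front of any chain in $T'$. Therefore

$$B(T)\le\beta B(T').\tag{15}$$

Put $\delta'=\min(\delta/2,\,c_1r_0/v)$, with $0<c_1\le1$. For $i\in T$ we have $R_iw=R_iE^Ty$. By (14), this varies on $J(\delta')$ by at most

$$C(\delta'r_0v)^{1/2}+C\delta'r_0\le Cc_1^{1/2}r_0.$$

Fix $c_1$ so small that $|R_iw|\ge c_0r_0$ on $J(\delta')$ for all $i\in T\setminus T'$. Then

$$\int_{J(\delta')}|\zeta_i|^p\le Cv\quad(i\in T\setminus T'),\qquad\int_{J(\delta')}|\dot w|^2\le Cv^2\delta'.\tag{16}$$

The first inequality follows from (8) and (14). The second follows from (9) if $\delta'=\delta/2$, and from (12) and (14) otherwise.

If $v\ge\delta'$, then $\int_{J(\delta')}|\ddot w|\le Cv$, so (16) gives $|\dot w(t_0)|\le Cv$. Otherwise put

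$$\tau=v/\delta'<1,\qquad\gamma=\tau^{(1-\beta)/3},\qquad\delta''=\gamma^2\delta'.$$

For $i\in T\setminus T'$, Hölder's inequality gives

$$\int_{J(\delta'')}|\zeta_i|\le Cv^{1/p}(\delta'')^{1-1/p}=Cv/\gamma.$$

So (9) holds for $T'$, $\delta''$ and $v''=Cv/\gamma$. Moreover $(v'')^2\delta''\le Cv^2\delta'$ and $v''/\delta''\le C\tau^\beta$. The inductive hypothesis and (15) now give

$$|\dot w(t_0)|^3\le Cv^2\delta'\left(\tau^\beta+\tau^{\beta B(T')}\right)\le Cv^2\delta'\tau^{B(T)}\le Cv^{2+B(T)}\delta^{1-B(T)}.$$

This proves (10), and so (4).

(vi) *General measures.* Average $\bar\rho+d$ over a partition of $I$ into $k$ equal intervals. The resulting densities $\lambda^{(k)}\ge0$ converge weak\* to $\bar\rho+d$, and $\limsup\|\lambda^{(k)}-\bar\lambda\|_1\le\|d\|$. Their minimizers are bounded in $X$, so a subsequence converges uniformly, and weakly in $H^1$. By lower semicontinuity, the limit minimizes $L(\cdot,\bar\rho+d)$ and satisfies the same estimates. ∎

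## 4. Sharpness and a converse theorem

Let $I=[-3,3]$, let $Q_0,\dots,Q_k$ be constant, let $M$ be symmetric positive definite, and let $\ell\in\mathbf R^n$. Consider the following case of (P).

$$\text{(T):}\quad\text{Minimize }\int_I\left[\tfrac12\dot x^TM\dot x+(k+1)\ell^Tx+N_0(Q_0x)\right]dt$$

$$\text{subject to}\quad x(\pm3)=0,\quad N_j(Q_jx)\le\ell^Tx\quad(j=1,\dots,k),\quad x\ge0.$$

Give each of the first $k$ inequalities the multiplier density $1$. Give $x\ge0$ the density

$$\bar\mu(t)=\ell+\sum_{j=0}^kQ_j^T\bar z_j(t),\qquad\bar z_j\text{ measurable},\quad N_j^*(\bar z_j)\le1.\tag{17}$$

The components of $\ell$ are fixed so large that those of $\bar\mu$ are always at least $1$.

For each such multiplier, $x=0$ minimizes the Lagrangian and makes all the constraints active. Hence $0$ solves (T), and all these multipliers are optimal for the dual. If $\bar\mu$ alone is changed, by a function $d$ with $\|d\|_\infty\le1$, then $w=\theta(d)$ is characterized by

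$$M\ddot w=\sum_{j=0}^kQ_j^T(z_j-\bar z_j)-d,\qquad z_j\in\partial N_j(Q_jw),\qquad w(\pm3)=0.\tag{18}$$

Let $\omega(\varepsilon)$ be the supremum of $\|\theta(d)\|$ over these multipliers and all admissible $d$ with $\|d\|\le\varepsilon$.

**THEOREM 2** (Sharpness). *Suppose that, in* (T), *one of the following holds.*

(a) *Each $N_j$ is either polyhedral, or Euclidean with $\operatorname{rank}Q_j\ge2$ and $\alpha_j=1$.*

(b) *The rows of $Q_0,\dots,Q_k$ are jointly independent. Each $N_j$ is either polyhedral, or an $l^{q_j}$ norm in at least two variables with $1<q_j<\infty$ and $\alpha_j=\min(1,q_j-1)$.*

*Then, for all $M$ in an open dense set and all small $\varepsilon$,*

$$c\,\varepsilon^\kappa\le\omega(\varepsilon)\le C\varepsilon^\kappa.$$

*For such $M$ there is also a single optimal multiplier at which $\|\theta(d)\|=O(\|d\|^{\kappa'})$ fails for every $\kappa'>\kappa$.*

A term of rank one is the absolute value of a linear form, and may be rewritten as a polyhedral term. So (a) covers every family of Euclidean terms with constant matrices.

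**PROOF.** The upper bound is Theorem 1. For the lower bound, a solution of (18) will be constructed.

(i) *Directions.* Take a chain attaining $B$ and containing no polyhedral block. Denote its matrices by $R_1,\dots,R_h$, and relabel its norms and exponents as $N_i$ and $\alpha_i$. By the definition of a chain, there are $\nu_i\in\mathbf R^n$ with

$$R_l\nu_i=0\quad(l>i),\qquad y_i:=R_i\nu_i\ne0.$$

We choose these, and vectors $\xi_i$ with $R_i^T\xi_i\ne0$, so that for each fixed $H$, as $\gamma\to0$,

$$N_i^*\left(\nabla N_i(y)-\sigma\xi_i\right)\le1+O(\gamma^{1+\alpha_i})\quad\text{if }|y-y_i|\le H\gamma,\ |\sigma|\le H\gamma^{\alpha_i}.\tag{19}$$

Note that $N_i^*$ is $C^1$ away from $0$, with gradient $y/N_i(y)$ at $\nabla N_i(y)$. So (19) holds with $\alpha_i=1$ if $\xi_i^Ty_i=0$ and $N_i^*$ is $C^2$ near $\nabla N_i(y_i)$.

In case (a), take any nonzero $\xi_i$ in the range of $R_i$ orthogonal to $y_i$. In case (b), $y_i$ may be prescribed at will. If $q_i\ge2$, take $y_i=(1,\dots,1)$ and $\xi_i=(1,-1,0,\dots,0)$. If $q_i<2$, take $y_i$ and $\xi_i$ to be the first and second coordinate vectors. The second coordinate of $\nabla N_i(y)-\sigma\xi_i$ is then $O(\gamma^{q_i-1})$. Its power with the conjugate exponent is $O(\gamma^{q_i})$, which gives (19).

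Let $R_0$ be the identity matrix, and fix $\xi_0\ne0$ in $\mathbf R^n$. We require of $M$ that

$$R_iM^{-1}R_{i-1}^T\xi_{i-1}\ne0\qquad(i=1,\dots,h).\tag{20}$$

Each of these conditions excludes only a proper linear subspace of the symmetric matrices $M^{-1}$. Choose $\pi_i$ with $\pi_i^Ty_i>0$, not orthogonal to the vector in (20). The lengths of the $\pi_i$, and the lengths and signs of the $\xi_i$, will be adjusted in (iii), independently of $\varepsilon$.

(ii) *The curve.* Put $v_0=\varepsilon$ and $\delta_0=1$. For $i=1,\dots,h$, put

$$\gamma_i=(v_{i-1}/\delta_{i-1})^{1/(\alpha_i+3)},\qquad v_i=v_{i-1}/\gamma_i,\qquad\delta_i=\gamma_i^2\delta_{i-1}.$$

Write $r_i=v_i\delta_i$. Then $r_i=\gamma_ir_{i-1}$, $v_i/\delta_i=\gamma_i^{\alpha_i}$ and $v_i^2\delta_i=\varepsilon^2$. Each $\gamma_i$ tends to $0$ with $\varepsilon$. Also $v_h/\delta_h=\varepsilon^B$, so that $v_h=\varepsilon^\kappa$.

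Let $\chi$ equal $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Let $\psi$ equal $0$ on $(-\infty,-2]$ and $1$ on $[2,\infty)$. Both are to be continuous, and linear on the remaining intervals. Define $s_0(t)=\varepsilon\chi(t)\xi_0$ and

$$s_i(t)=v_i\,\chi(t/\delta_i)\,\xi_i+v_{i-1}\,\psi(t/\delta_i)\,\chi(2t/\delta_{i-1})\,\pi_i\qquad(i=1,\dots,h).$$

On $[-2,2]$, define $w$ by

$$w(0)=\sum_{i=1}^hr_{i-1}\nu_i,\qquad M\dot w=\sum_{i=0}^hR_i^Ts_i.\tag{21}$$

Then $|\dot w(0)|\ge cv_h$ for small $\varepsilon$, while $w(\pm2)=O(\varepsilon)$ and $\dot w(\pm2)=0$. Extend $w$ by cubics to a $C^1$ function with $w=\dot w=0$ at $\pm3$. The function

$$d=\sum_{i=1}^hR_i^T\dot s_i-M\ddot w$$

has $\|d\|_\infty\le C\varepsilon$.

Choose measurable subgradients $z_j$ of all the norm terms along $w$. Set $\bar z_i=z_i-\dot s_i$ for the terms of the chain, and $\bar z_j=z_j$ for the others. Then (18) holds. It remains to arrange that

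$$N_i^*(z_i-\dot s_i)\le1\qquad(i=1,\dots,h).\tag{22}$$

(iii) *Dual feasibility.* Each summand in the $s_i$ has, for some $l$, size $O(v_l)$ and support in $|t|\le2\delta_l$. If $l\ne i$, its integral over any part of $[-2\delta_i,2\delta_i]$ is $O(v_l\min(\delta_l,\delta_i))=o(r_i)$. Therefore, for $0\le i\le h$ and $|t|\le2\delta_i$,

$$w(t)=w(0)+r_iM^{-1}\left[\sigma R_i^T\xi_i+\sigma'R_{i+1}^T\pi_{i+1}\right]+o(r_i),\tag{23}$$

where $\sigma=\int_0^{t/\delta_i}\chi$ and $|\sigma'|\le1$. Also, for $i\ge1$,

$$R_iw(0)=r_{i-1}y_i+r_iR_i\nu_{i+1}+o(r_i).\tag{24}$$

Terms with index $h+1$ are omitted.

The derivative $\dot s_i$ vanishes except on $[-2\delta_i,2\delta_i]$ and $[\delta_{i-1}/2,\delta_{i-1}]$. Keep $\xi_h$ fixed. For $i=h,h-1,\dots,1$ in turn, we rescale $\pi_i$ to obtain (22) on the first interval, and then $\xi_{i-1}$ to obtain it on the second.

On the first interval,

$$\dot s_i=\gamma_i^{\alpha_i}\chi'(t/\delta_i)\,\xi_i+\tfrac14\gamma_i^{1+\alpha_i}\pi_i.$$

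By (23) and (24), $|R_iw/r_{i-1}-y_i|\le H\gamma_i$ for small $\varepsilon$. Here $H$ depends on $\xi_i$ and $\pi_{i+1}$, but not on any vector still to be rescaled. By (19) and the continuity of $\nabla N_i^*$,

$$N_i^*(z_i-\dot s_i)\le1+\gamma_i^{1+\alpha_i}\left[H'-\frac{\pi_i^Ty_i}{4N_i(y_i)}+o(1)\right],$$

where $H'$ has the same dependence as $H$. Multiplying $\pi_i$ by a large positive number gives (22) here.

On the second interval, $\dot s_i=-2(v_{i-1}/\delta_{i-1})\pi_i$. By (23) with index $i-1$, and by (24),

$$y:=R_iw/r_{i-1}=y_i+\sigma R_iM^{-1}R_{i-1}^T\xi_{i-1}+\sigma'R_iM^{-1}R_i^T\pi_i+o(1),$$

with $\frac12\le\sigma\le1$ and $|\sigma'|\le1$. By the choice of $\pi_i$, a suitable multiple of $\xi_{i-1}$ makes $\pi_i^Ty\le-1$ throughout. Then $y$ stays in a fixed compact set not containing $0$, and

$$N_i^*(z_i-\dot s_i)=1+\frac{2v_{i-1}}{\delta_{i-1}}\left[\frac{\pi_i^Ty}{N_i(y)}+o(1)\right]<1.$$

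Once all the vectors are fixed, (22) holds for every small $\varepsilon$. Hence $\omega(C\varepsilon)\ge c\,\varepsilon^\kappa$, as required.

(iv) *A single multiplier.* The differential inclusion in (18) is preserved when $w(t)$ is replaced by $2^{-2l}w(2^l(t-t_l))$, with the same change of time in $z_j$, $\bar z_j$ and $d$. For all large $l$, place such a copy of the construction, with $\varepsilon=\varepsilon_l=2^{-l^2}$, on an interval $I_l\subset I$, these intervals being disjoint. Put $\bar z_j=0$ elsewhere. This defines one multiplier (17).

The $l$th copies of $w$ and $d$, extended by zero, satisfy (18) on all of $I$, since $\bar z_j\in\partial N_j(0)$. So there are perturbations $d_l$ with $\|d_l\|\le C\varepsilon_l$ and $\|\theta(d_l)\|\ge c\,2^{-l}\varepsilon_l^\kappa$. This excludes every exponent greater than $\kappa$. ∎

For one norm term, no special form of the norm is needed.

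**THEOREM 3** (Converse). *In* (T), *let $k=0$ and $n\ge2$, let $Q_0$ be the identity, and let $M$ be any symmetric positive definite matrix. Let $N=N_0$ be differentiable except at $0$. For $0<\alpha\le1$,*

$$\omega(\varepsilon)=O\left(\varepsilon^{(\alpha+2)/(\alpha+3)}\right)\tag{25}$$

*if and only if $N$ is $\alpha$-smooth. No such estimate holds with an exponent greater than $3/4$.*

**PROOF.** Sufficiency is Theorem 1. Suppose that (25) holds for some $\alpha>0$. Let $\Omega(\gamma)$ be the supremum of $|\nabla N(\nu^+)-\nabla N(\nu^-)|$ over Euclidean unit vectors with $|\nu^+-\nu^-|\le\gamma$. A differentiable convex function is $C^1$, so $\Omega(0+)=0$.

Take such a pair, and put $z^\pm=\nabla N(\nu^\pm)$. Let $\varepsilon=(H\gamma)^{\alpha+3}$, where $H$ is large and $\gamma$ is small depending on $H$. For $\pm t>0$, put $\bar z=z^\pm$ and $d=\frac29\varepsilon M\nu^\pm$. Let $w=\theta(d)$, and define

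$$e=w-\varepsilon(1-t^2/9)\nu^\pm\qquad(\pm t>0).$$

By (18), $M\ddot e=z-\bar z$ on each half of $I$, where $z\in\partial N(w)$. Since $(z-z^\pm)^T\nu^\pm\le0$, we have $e^TM\ddot e\ge N(w)-\bar z^Tw\ge0$. Integration by parts on the two halves gives

$$\int_I\left[\dot e^TM\dot e+N(w)-\bar z^Tw\right]dt\le\varepsilon(\nu^+-\nu^-)^TM\dot w(0)\le\frac{C\varepsilon^2}{H}.\tag{26}$$

The last step uses (25), which gives $|\dot w(0)|\le C\varepsilon/(H\gamma)$ with $C$ independent of $H$.

By (26), there are $t^-\in(-\gamma^2,0)$ and $t^+\in(0,\gamma^2)$ for which $x^\pm=w(t^\pm)/\varepsilon$ satisfy

$$N(x^\pm)-(z^\pm)^Tx^\pm\le C\varepsilon/\gamma^2=CH^{\alpha+3}\gamma^{1+\alpha}.$$

Since $e(\pm3)=0$, (26) also gives

$$|x^\pm-\nu^\pm|\le CH^{-1/2}+\gamma^4,\qquad|x^+-x^-|\le CH^{-1/2}\gamma+\gamma^4.$$

Fix $H$ so that $|x^\pm|\ge\frac34$ and $|x^+-x^-|\le\gamma/8$ for all small $\gamma$.

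The lemma of Brøndsted and Rockafellar [3], applied to $N$, states the following. If $N^*(z)\le1$, $N(x)-z^Tx\le\sigma$ and $\tau>0$, then there are $\tilde x$ and $\tilde z\in\partial N(\tilde x)$ with $|\tilde x-x|\le\tau$ and $|\tilde z-z|\le\sigma/\tau$. With $\tau=\gamma/16$, it yields points $\tilde x^\pm$ such that

$$|\tilde x^\pm|\ge\tfrac12,\qquad|\tilde x^+-\tilde x^-|\le\gamma/4,\qquad|\nabla N(\tilde x^\pm)-z^\pm|\le C\gamma^\alpha.$$

The unit vectors along $\tilde x^\pm$ are at most $\gamma/2$ apart, and $\nabla N$ is constant on rays. Hence

$$\Omega(\gamma)\le\Omega(\gamma/2)+C\gamma^\alpha.$$

Iteration gives $\Omega(\gamma)\le C\gamma^\alpha$, which is the required Hölder condition. If $\alpha>1$, it makes $\nabla N$ constant on the sphere, which is connected because $n\ge2$. This is impossible, since $\nabla N$ is odd and nonzero. ∎

In particular, for a differentiable norm whose gradient satisfies no Hölder condition, the exponent $2/3$ cannot be raised.

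## 5. Some special cases

Assume (A) and (CR). If the non-polyhedral norms are all Euclidean, with matrices of rank at least two, and $h$ is the greatest length of a chain of them, then

$$\kappa=\frac23+\frac1{3\cdot4^h}.$$

Here $h\le\min(m+1,n-1)$. The case $h=0$ is a Lipschitz estimate. A single Euclidean term in the objective, as in [4], gives $3/4$. So does any number of Euclidean terms whose matrices have rank $n\ge2$. On the other hand, the two terms $|x|$ and $|(x_2,x_3)|$ on $\mathbf R^3$ give $11/16$. This is exact even when $M$ is the identity, since (20) holds with $\nu_1=(1,0,0)$ and $\xi_1=(0,1,0)$.

Euclidean norms of $h$ disjoint groups of coordinates, each of size at least two, form a chain of length $h$. If $M$ is the identity, the Lagrangian of (T) separates, and Theorem 1 applied to each group gives $3/4$. By Theorem 2, an arbitrarily small change in $M$ can lower the exponent to $\frac23+\frac13 4^{-h}$. Thus the restriction to generic $M$ cannot be omitted.

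For a general norm which is neither differentiable nor polyhedral, such as the spectral norm of matrices, only the bound with exponent $2/3$ is proved here. The exact exponent for such norms is left open.

## References

[1] V. Barbu, *Nonlinear semigroups and differential equations in Banach spaces*, Noordhoff, Leyden, 1976.

[2] J. F. Bonnans and A. Festa, 'Error estimates for the Euler discretization of an optimal control problem with first-order state constraints', *SIAM J. Numer. Anal.* **55** (2017), 445–471.

[3] A. Brøndsted and R. T. Rockafellar, 'On the subdifferentiability of convex functions', *Proc. Amer. Math. Soc.* **16** (1965), 605–611.

[4] S. Chandra, B. D. Craven and I. Husain, 'A class of nondifferentiable continuous programming problems', *J. Math. Anal. Appl.* **107** (1985), 122–131.

[5] S. Chandra, B. D. Craven and I. Husain, 'Continuous programming containing arbitrary norms', *J. Austral. Math. Soc. (Ser. A)* **39** (1985), 28–38.

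[6] A. L. Dontchev and W. W. Hager, 'Lipschitzian stability for state constrained nonlinear optimal control', *SIAM J. Control Optim.* **36** (1998), 698–718.

[7] A. L. Dontchev and W. W. Hager, 'The Euler approximation in state constrained optimal control', *Math. Comp.* **70** (2001), 173–203.

[8] P. Dupuis and H. Ishii, 'On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications', *Stochastics Stochastics Rep.* **35** (1991), 31–62.

[9] T. M. Lebair and J. Shen, 'Uniform Lipschitz property of nonnegative derivative constrained B-splines and applications to shape constrained estimation', arXiv:1510.05314 (2015).

[10] J. Lindenstrauss, 'On the modulus of smoothness and divergent series in Banach spaces', *Michigan Math. J.* **10** (1963), 241–252.

[11] B. Mond and M. A. Hanson, 'Duality for variational problems', *J. Math. Anal. Appl.* **18** (1967), 355–364.

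[12] J. F. Sturm, 'Error bounds for linear matrix inequalities', *SIAM J. Optim.* **10** (2000), 1228–1248.
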